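# The Price of Robustness in Maximum-Error Simplification of Time Series

Claude

*Autonomous unpublished manuscript*

**Abstract**

A time series classification can be explained by showing a simplification of the series into a few straight-line segments. We determine how robust such a simplification can be against arbitrary perturbations inside a band, when error is measured by maximum deviation. For series of length $n$ we give a randomized algorithm that always returns at most $k$ connected segments, with error within $\varepsilon$ of the best possible for $k$ segments. Pivots may lie between sample times. If every observation moves by at most $\delta$, the distribution of the output moves by $O(\sqrt{k}\,2^{\log^*(n/k)}\,\delta/\varepsilon)$ in total variation. For $4\le k\le n$ we prove that this is optimal up to an absolute constant, even among methods whose output need not be simple. A vote of any black-box classifier over these simplifications therefore has a certified radius of optimal order. Deterministic methods are strictly weaker. In particular, for $k>2c$ no uniformly continuous map on $C[0,1]$ with a bounded number of output segments comes within a factor $c$ of the best $k$-segment error.

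**Keywords**

Time Series, Simplification, Certified Robustness, Free-Knot Approximation, Iterated Logarithm

## 1. Introduction

Raw time series are hard for people to read, so a classification is often easier to understand from a simplified version of the series. Telle, Ferri and Håvardstun [1] proposed simplifications made of a few straight-line segments that balance three goals: error, simplicity and robustness. They measure robustness by shifting the pivots of the simplification inside a band and counting how often the class survives.

That test explores only $k+1$ directions for $k$ segments, while measurement noise or an adversary can move all $n$ observations. The pivots may then be chosen quite differently, and both the explanation and its robustness score may change. Whether the three goals can be met together therefore depends on a more basic question. Can a simplification have the prescribed number of segments and almost the least possible error, and also be robust against *every* perturbation in a band?

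In this work we answer the question for maximum error, which is the measure that keeps a simplification inside a band around the series. If we allow an excess error $\varepsilon$, the answer is governed by the radius

$$\varrho=\frac{\varepsilon}{\sqrt{k}\;2^{\log^*(n/k)}},$$

where $\log^*$ is the iterated logarithm. Theorem 1 gives a randomized algorithm that uses at most $k$ segments and exceeds the optimal error by at most $\varepsilon$. A perturbation of size $\delta$ changes its output distribution by $O(\delta/\varrho)$. Theorem 2 shows that for $4\le k\le n$, every method with this accuracy changes substantially under some perturbation of size $O(\varrho)$. Thus the length of the series cannot be removed from the trade-off, although for fixed $k$ it enters only through a factor that is at most 32 for any realistic $n$.

Randomness is necessary for this rate. By Theorem 3, a deterministic simplifier with a fixed number of segments and nontrivial accuracy on monotone series changes visibly under perturbations that are asymptotically much smaller than $\varrho$.

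The results also apply to classifiers. Voting over our simplifications certifies a band of radius $\Omega(\varrho)$ for any black-box classifier, whenever the vote is at least $3/4$. Smoothing with additive noise of size $\varepsilon$ certifies only order $\varepsilon/\sqrt n$.

Sections 2 and 3 contain related work and definitions. Section 4 presents the algorithm and Section 5 the lower bounds. Section 6 draws the consequences for explaining classifiers, and Section 7 lists open questions.

## 2. Related Work

Simplifications as explanations are studied in [1], with squared error and with pivots chosen among the points of the series. Several simplification algorithms are compared in [2]. The sensitivity of explanations to their input was highlighted in [3], and Kumabe and Yoshida [4] study Lipschitz continuity of randomized combinatorial algorithms.

Certifying a classifier by voting over randomized inputs goes back to [5, 6], and has been applied to time series in [7, 8]. For additive noise, the certified radius in the maximum norm decays like $1/\sqrt n$ [9, 10]. Our randomization depends on the data, and our lower bound covers all such randomizations.

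Without robustness, optimal fitting by connected segments in maximum error is classical [11, 12, 13]. The sweep in Lemma 2 is a version of the greedy method of [11, 12].

Our two one-dimensional tools come from differential privacy. Lemma 4 adapts the recursion of Beimel, Nissim and Stemmer [14] for quasi-concave optimization. Cohen et al. [15] showed that the error of that private problem is $\tilde\Theta(2^{\log^*N})$ on $N$ points. Lemma 5 adapts their lower-bound construction, which builds on [16]. We need versions of both for statistical distances, with no lower-order factors lost. Gaining a square root through Hellinger distance is an idea familiar from Raz [17]. What we add is a reduction of optimal connected fitting to these tools that loses no segments, and bounds that are tight in $k$ and $n$ together.

In approximation theory, Livshits [18] showed that near-best approximation by broken lines in $C[0,1]$ admits continuous selections. Stable nonlinear approximation is studied more generally in [19]. Our deterministic bound combines Ramsey arguments of the kind used in [20, 21] with a topological argument of the kind used for list replicability in [22, 23].

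## 3. Standard definitions

A time series is a vector $y\in\mathbb R^n$ with $n\ge2$, and $\|y\|=\max_t|y_t|$. We write $[n]=\{1,\dots,n\}$, and an *interval* is a set of consecutive integers.

A *$k$-simplification* is a continuous function $g$ on the real range from $1$ to $n$ that consists of at most $k$ straight-line segments. Its *pivots*, where segments meet, may have any real time and height. A pivot is *convex* if the slope increases there and *concave* if it decreases. The *error* of $g$ is $\|g-y\|=\max_{t\in[n]}|g(t)-y_t|$, and $err_k(y)$ is the infimum of this error. Note that $|err_k(y)-err_k(y')|\le\|y-y'\|$.

Logarithms have base 2, and $\log^{(j)}$ is the $j$-fold logarithm. Let $tow(0)=1$ and $tow(d)=2^{tow(d-1)}$. Then $\log^*x$ is the least $d$ with $tow(d)\ge x$.

For distributions with densities $p,p'$, let $TV=\frac12\|p-p'\|_1$ and $H=\|\sqrt p-\sqrt{p'}\|_2$. To *draw with amplitude* $\varphi$ means to draw with probability, or density, proportional to $\varphi_+^2$, where $\varphi_+=\max(\varphi,0)$. Randomized maps and classifiers are assumed measurable. We use three standard facts.

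- **(H1)** $TV\le H$, and neither distance increases when the same map is applied to both distributions.
- **(H2)** Suppose a process makes a sequence of draws, on one of two inputs. If the $i$th draw has $H\le h_i$ after every history that is possible for both inputs, then the whole sequence has $H^2\le\sum_i h_i^2$. Indeed, $H^2=2-2\int\sqrt{pp'}$, and the $i$th draw lowers the integral by at most $h_i^2/2$.
- **(H3)** Draws with amplitudes $\varphi,\varphi'$ have $H\le2\|\varphi_+-\varphi'_+\|_2/\|\varphi_+\|_2$, because $\sqrt p=\varphi_+/\|\varphi_+\|_2$.

## 4. An Algorithm for Stable Optimal Simplifications

**Definition 1.** *A $(k,\varepsilon)$-simplifier is a randomized map $S$ that, for every $y$, always returns a $k$-simplification with error at most $err_k(y)+\varepsilon$. Its sensitivity is the supremum of $TV(S(y),S(y'))/\|y-y'\|$ over $y\ne y'$.*

Segments must meet, so a random choice for one segment restricts the later ones, and losses could add up along the series. We avoid this by first separating the convex pivots from the concave ones.

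### 4.1. If no robustness: Two independent partitions

For times $t_1<t_2<t_3$, consider the amount by which the chord from $(t_1,y_{t_1})$ to $(t_3,y_{t_3})$ passes above $y_{t_2}$. For an interval $I$, let $D^+(I)$ be half the largest such amount over triples in $I$, or $0$ if no amount is positive. Let $D^-(I)$ be the same quantity for $-y$. Both are monotone under inclusion, and both change by at most $\|y-y'\|$ when $y$ is replaced by $y'$.

**Lemma 1.** *Let $s\ge0$.*

*(a) If a simplification $g$ has error at most $s$ and $D^+([l,t])>s$, then $g$ has a convex pivot strictly between $l$ and $t$. The same holds for $D^-$ and concave pivots.*

*(b) If $D^+(I)\le s$ and $D^-(J)\le s$, then some line is at least $y-s$ on $I$ and at most $y+s$ on $J$.*

**Proof.** (a) Otherwise $g$ is concave between $l$ and $t$. Its own value of $D^+$ is then $0$, so the value for $y$ is at most $s$.

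(b) Each constraint is a half-plane in the plane of slopes and intercepts. By Helly's theorem we need only consider three constraints at a time. By Farkas' lemma these are inconsistent only if a convex combination of lower points $(t,y_t-s)$ lies vertically and strictly above a convex combination of upper points $(t,y_t+s)$.

With at most three points, one of the two combinations is a single point. Say it is an upper point. Since $s\ge0$, its time lies strictly between the times of two lower points. This gives $D^+(I)>s$, a contradiction. The other case gives $D^-(J)>s$. □

**Lemma 2.** *Let $L,U\in\mathbb R^n$, and let $\mathcal I,\mathcal J$ be partitions of $[n]$ into intervals. Suppose that whenever $I\in\mathcal I$ meets $J\in\mathcal J$, some line is at least $L$ on $I$ and at most $U$ on $J$. Then from $L$ and $U$ we can compute in polynomial time a simplification $g$ with at most $|\mathcal I|+|\mathcal J|-1$ segments and $L_t\le g(t)\le U_t$ for all $t\in[n]$.*

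**Proof.** The hypothesis gives $L\le U$. Keep two pointers $l,u$, both initially $1$. Let $K(t)$ be the convex set of lines that are at least $L$ on $[l,t]$ and at most $U$ on $[u,t]$. Put $t_0=1$.

In step $j$, let $t_j$ be the first time after $t_{j-1}$ at which $K(t_j)$ is empty. The values at $t_j$ of the lines in $K(t_j-1)$ form a convex set, so they are either all below $L_{t_j}$ or all above $U_{t_j}$.

- In the first case, a *convex step*, choose $\ell_j\in K(t_j-1)$ with the largest value at $t_j$, and set $l=t_j$.
- In the second case, a *concave step*, choose $\ell_j$ with the smallest value at $t_j$, and set $u=t_j$.

These are bounded linear programs, so the optimum is attained. After the update, a sufficiently steep line belongs to $K(t_j)$, and the sweep continues. When $K(n)$ is nonempty, we take a member of it as the last line. Ties are broken by a fixed rule.

*Tight points.* Consider a convex step, with the pointers as they were before the update, so that $\max(l,u)=t_{j-1}$. Some upper constraint is tight for $\ell_j$, since otherwise we could raise the line. Let $a$ be the last time at which this happens. Some lower constraint is tight at a time $x<a$, since otherwise we could increase the slope by rotating about time $a$. Hence $l\le x<a<t_j$ and $a\ge t_{j-1}$.

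*Counting steps.* Any line that is at least $L_x$ at $x$ and at most $U_a$ at $a$ has value at most $\ell_j(t_j)<L_{t_j}$ at $t_j$. If $l$ and $t_j$ were in the same $I\in\mathcal I$, this would contradict the hypothesis for $I$ and the $J$ containing $a$. So each convex step moves $l$ to a later member of $\mathcal I$. There are thus at most $|\mathcal I|-1$ convex steps, and symmetrically at most $|\mathcal J|-1$ concave steps.

*Joining the lines.* A convex step keeps the upper constraints. Therefore $\ell_{j+1}(a)\le U_a=\ell_j(a)$, while $\ell_{j+1}(t_j)\ge L_{t_j}>\ell_j(t_j)$. The two lines cross at a real time $c_j$ with $t_{j-1}\le c_j<t_j$. Concave steps are symmetric. The times $c_j$ increase, and we let $g$ switch from $\ell_j$ to $\ell_{j+1}$ at $c_j$.

At an integer $t$ with $t_{j-1}\le t<t_j$ we have $L_t\le\ell_j(t)\le U_t$. If $t\le c_j$, then $g(t)=\ell_j(t)$. If $t>c_j$ and the step is convex, then $g(t)=\ell_{j+1}(t)$ lies between $\ell_j(t)$ and $U_t$. The concave case is symmetric, and the last line is feasible at all remaining times. □

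Cut $[n]$ greedily into maximal intervals with $D^+\le s$, and separately into maximal intervals with $D^-\le s$. By the two lemmas, error $s$ is achievable with $k$ segments exactly when the two partitions have at most $k+1$ intervals in total. So $err_k(y)$ is one of the numbers $D^\pm(I)$, and it can be computed in polynomial time.

### 4.2. Accommodating robustness: Stable draws

We need to draw real numbers and to draw times. Only the second kind of draw depends on the length.

**Lemma 3.** *Let $\varphi,\varphi':\mathbb R\to\mathbb R$ be concave, tend to $-\infty$ in both directions, have maxima at least $\gamma>0$, and differ by at most $\delta$. Draws with these amplitudes have $H^2\le24\,\delta^2/\gamma^2$.*

**Proof.** Let $\varphi_+$ have the longer support, of length $w$. Then $\|\varphi_+-\varphi'_+\|_2^2\le2w\delta^2$. By concavity $\varphi_+$ dominates a tent of height $\gamma$ on its support, so $\|\varphi_+\|_2^2\ge w\gamma^2/3$. Apply (H3). □

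Call a real function on an interval *unimodal* if all its superlevel sets are intervals. The minimum of a nondecreasing and a nonincreasing function is unimodal. Let $N_0=2$ and $N_d=2^{N_{d-1}}-1$. By induction, $N_d\ge tow(d)+1$.

**Lemma 4.** *Let $A>0$ and $N\le N_d$. There is a polynomial-time randomized procedure that, given a unimodal $q$ on $N$ points with $\max q\ge A$, always returns a point with $q>0$. For two such inputs that differ by at most $\delta$, the outputs have $H\le100\cdot2^d\delta/A$.*

**Proof.** We prove $H^2\le s_d\delta^2/A^2$ by induction. For $d=0$, draw with amplitude $q$. Then (H3) gives $s_0=8$.

For $d\ge1$, let the domain be $\{0,\dots,N-1\}$, and put $r=\lfloor\log N\rfloor$ and $\theta=1/(2(d+1)^2)$. We make three choices.

*A scale.* For $0\le i\le r$, let $Q(i)$ be the largest value of $\min_Jq$ over intervals $J$ of $2^i$ points. Put $Q(r+1)=-\infty$ and

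$$\bar q(i)=\min\{Q(i)-\theta A,\ (1-\theta)A-Q(i+1)\}.$$

Since $Q$ is nonincreasing, $\bar q$ is unimodal on $r+1\le N_{d-1}$ points. The last $i$ with $Q(i)\ge A/2$ has $\bar q(i)\ge(\frac12-\theta)A$. Also, $\bar q$ changes by at most $\delta$ when $q$ does. Recursively draw $i$ with $\bar q(i)>0$. Then the interval $\{q>\theta A\}$ has at least $2^i$ points, and the interval $\{q>(1-\theta)A\}$ has fewer than $2^{i+1}$.

*A block.* Cut the domain into blocks starting at the multiples of $2^i$. Draw a block $B$ with amplitude $\max_Bq-(1-\theta)A$. For each input at most three blocks have positive amplitude, and one has amplitude at least $\theta A$. So this draw has $H^2\le24\delta^2/(\theta A)^2$.

*A point.* The interval $\{q>\theta A\}$ meets $B$ and has at least $2^i$ points. It therefore contains the first point of $B$ or the first point of the next block. Draw among these at most two points with amplitude $q$, and return the result. This draw has $H^2\le8\delta^2/(\theta A)^2$.

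By (H1) and (H2) we may take

$$s_d=\frac{4s_{d-1}}{(1-(d+1)^{-2})^2}+128(d+1)^4 .$$

We have $\prod_{j\ge1}(1-(j+1)^{-2})=\frac12$ and $\sum_{j\ge1}(j+1)^44^{-j}<18$. Hence $s_d\le4^d\cdot4\,(8+128\cdot18)<10^4\cdot4^d$. □

### 4.3. The algorithm

Put $\gamma=\varepsilon/5$, $W=\lceil n/k\rceil$ and $d=\log^*(n/k)$, so that $W+1\le N_d$.

**Stage 1: a tolerance.** Draw $\eta$ with amplitude $\gamma-|\eta-err_k(y)-\gamma|$.

**Stage 2: two partitions.** To build $\mathcal I$, start with $l=p=1$ and repeat the following while $p<n$.

- Let $p'=\min(p+W,n)$. Put $w_p=0$ and $w_{p'+1}=\gamma$. For $p<t\le p'$, let $w_t$ be $D^+([l,t])-\eta$ clipped to $[0,\gamma]$.
- Draw $t$ by Lemma 4, with $A=\gamma/2$ and $q(t)=\min(w_t,\gamma-w_{t-1})$ on $p<t\le p'+1$.
- If $t\le p'$, make a *cut*: add $[l,t-1]$ to $\mathcal I$ and set $l=p=t$. Otherwise set $p=p'$.

Finally add $[l,n]$ to $\mathcal I$. Build $\mathcal J$ in the same way from $D^-$.

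**Stage 3: lines.** For each intersecting pair $I\in\mathcal I$, $J\in\mathcal J$, define for a slope $a$

$$m^+(a)=\max_{t\in I}(y_t-at),\qquad m^-(a)=\min_{t\in J}(y_t-at),$$

$$G(a)=\tfrac12\max\{m^+(a)-m^-(a),\ |a|-(\max y-\min y)\}.$$

Draw $a$ with amplitude $\eta+2\gamma-G(a)$. Then draw $b$ with amplitude $\gamma-|b-\frac12(m^+(a)+m^-(a))|$. Let $\ell_{I,J}(t)=at+b$.

**Stage 4: joining.** For $t\in I$, let $L_t$ be the minimum of $\ell_{I,J}(t)$ over all $J$ that meet $I$. For $t\in J$, let $U_t$ be the maximum of $\ell_{I,J}(t)$ over all $I$ that meet $J$. Return the simplification given by Lemma 2.

**Theorem 1.** *For all $1\le k\le n$ and $\varepsilon>0$, this algorithm is a $(k,\varepsilon)$-simplifier $S$, and for all $y,y'\in\mathbb R^n$,*

$$TV(S(y),S(y'))\le H(S(y),S(y'))\le2000\,\sqrt k\;2^{\log^*(n/k)}\,\frac{\|y-y'\|}{\varepsilon}.$$

*It runs in polynomial time, given real arithmetic and sampling from explicit piecewise quadratic densities.*

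**Proof.** *Simplicity.* Stage 1 gives $err_k(y)<\eta<err_k(y)+2\gamma$. Fix a $k$-simplification $g^*$ with error at most $\eta$.

In Stage 2 the sequence $w$ is nondecreasing, so $q$ is unimodal. The first $t$ with $w_t\ge\gamma/2$ has $q(t)\ge\gamma/2$, so Lemma 4 applies. The drawn $t$ has $w_{t-1}<\gamma$ and $w_t>0$.

The first inequality maintains the invariant $D^+([l,p])<\eta+\gamma$. Together with the invariant it gives $D^+(I)<\eta+\gamma$ for every $I\in\mathcal I$. The second inequality gives $D^+([l,t])>\eta$ at each cut. By Lemma 1(a), the cuts of $\mathcal I$ account for distinct convex pivots of $g^*$. Likewise, $D^-(J)<\eta+\gamma$ for every $J\in\mathcal J$, and the cuts of $\mathcal J$ account for distinct concave pivots. Hence $|\mathcal I|+|\mathcal J|-1\le k$.

By construction, $\ell_{I,J}$ is at least $L$ on $I$ and at most $U$ on $J$. So Lemma 2 returns at most $k$ segments.

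*Error.* By Lemma 1(b), some slope has $m^+(a)-m^-(a)\le2(\eta+\gamma)$. For $a\ge\max y-\min y$, this difference equals

$$y_{\min I}-y_{\max J}+a(\max J-\min I),$$

which is nondecreasing in $a$ because $I$ meets $J$. Negative slopes are symmetric. So a suitable slope exists with $|a|\le\max y-\min y$, and therefore $\min G\le\eta+\gamma$. As $G$ is convex and tends to infinity in both directions, the amplitude for $a$ satisfies the conditions of Lemma 3.

The drawn slope has $G(a)<\eta+2\gamma$, and $b$ is within $\gamma$ of the midpoint of $m^+(a)$ and $m^-(a)$. Thus $\ell_{I,J}\ge y-\eta-3\gamma$ on $I$, and $\ell_{I,J}\le y+\eta+3\gamma$ on $J$. These bounds pass to $L$ and $U$. The output has error at most $\eta+3\gamma\le err_k(y)+\varepsilon$.

*Robustness.* Let $\delta=\|y-y'\|$. Stage 4 uses only the results of the draws, so by (H1) it suffices to compare the sequences of draws. After a common history, both runs make the same kind of draw, and their amplitudes, or their functions $q$, differ by at most $\delta$.

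Stage 2 makes at most $k-1$ cuts in total, and at most $k$ other calls to Lemma 4 for each partition. There are at most $|\mathcal I|+|\mathcal J|-1\le k$ intersecting pairs, so Stages 1 and 3 make at most $2k+1$ draws covered by Lemma 3. After padding with dummy draws, (H2) gives

$$H^2\le\left(3k\cdot200^2\cdot4^d+24(2k+1)\right)\frac{\delta^2}{\gamma^2}\le2000^2\,k\,4^d\,\frac{\delta^2}{\varepsilon^2}.$$

Every quantity used by the four stages is computable in polynomial time. □

## 5. Limits of robust simplification

### 5.1. Randomized methods

The *hull* of a probability vector is the smallest interval containing its support. The next lemma hides a bit in a distribution. The bit barely affects the cumulative distribution function, yet it can be read off from a point found in the hull. Let $b_j=2^{j+10}$, $n_0=2$ and $n_{j+1}=b_j^{\,n_j}$.

**Lemma 5.** *For each $d\ge0$ there is a random key $z$ that determines probability vectors $\mu^{z,\theta}$ on $[n_d]$ for $\theta\in[0,1]$, and a decoder $X_z:[n_d]\to\{0,1\}$, with the following properties.*

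*(a) The cumulative distribution functions of $\mu^{z,\theta}$ and $\mu^{z,\theta'}$ differ by at most $2^{-d}|\theta-\theta'|$.*

*(b) Fix $\theta\in\{0,1\}$, and let the random point $t$ be conditionally independent of $z$ given $\mu^{z,\theta}$. The probability that $t$ lies in the hull of $\mu^{z,\theta}$ while $X_z(t)\ne\theta$ is at most $1/512$.*

**Proof.** Start from $\mu_0=(1-\theta,\theta)$. Identify $[n_{j+1}]$ with the strings of length $n_j$ over $b_j$ letters, in lexicographic order. The key consists of independent uniform strings $z_j\in[n_{j+1}]$ for $0\le j<d$.

For $x\in[n_j]$, let $I_x$ be the interval of strings that share their first $x$ letters with $z_j$. These intervals are nested. Obtain $\mu_{j+1}$ by placing half the mass $\mu_j(x)$ at each end of $I_x$. Put $\mu^{z,\theta}=\mu_d$.

To decode $t$, put $t_d=t$. Let $t_j$ be the length of the common prefix of $t_{j+1}$ and $z_j$, or $1$ if that prefix is empty. Return $t_0-1$.

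(a) An initial segment of $[n_{j+1}]$ is of one of two kinds. Either it contains the left ends of the $I_x$ with $x\le x_0$ and no right end, or it contains all left ends and the right ends with $x>x_0$. Its mass is $\frac12\mu_j([x_0])$ or $1-\frac12\mu_j([x_0])$, respectively. So each level halves the distance between cumulative distribution functions.

(b) Let $[x^-,x^+]$ be the hull of $\mu_j$. The hull of $\mu_{j+1}$ is $I_{x^-}$, so if it contains $t_{j+1}$ then $t_j\ge x^-$.

Now condition on all strings other than $z_j$, which fixes $x^+$, and on the first $x^+$ letters of $z_j$. This determines $\mu_d$. The next letter of $z_j$, if there is one, is then uniform and independent of $t_{j+1}$. Hence $t_j>x^+$ with probability at most $1/b_j$. The claim follows because $\sum_j1/b_j\le1/512$ and the hull of $\mu_0$ is $\{\theta+1\}$. □

To combine many hidden bits we use the hypercontractive inequality [24]. It states that for $f:\{-1,1\}^N\to\mathbb R$ and $0\le\tau\le1$,

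$$\sum_{T\subseteq[N]}\tau^{|T|}\hat f(T)^2\le\|f\|_{1+\tau}^2,$$

where $\hat f(T)$ are the Fourier coefficients and norms refer to the uniform measure.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds for $c\ge1$, $2\lceil2c\rceil\le k\le n$ and $\varepsilon>0$. Let $M$ be any randomized map from $\mathbb R^n$ to $\mathbb R^n$ such that, for every $y$, we have $\|M(y)-y\|\le c\cdot err_k(y)+\varepsilon$ with probability at least $0.9$. Then there are $y,y'$ with*

$$\|y-y'\|\le\frac{C\sqrt c\;\varepsilon}{\sqrt k\;2^{\log^*(n/k)}}\qquad\text{and}\qquad TV(M(y),M(y'))>\frac12 .$$

**Proof.** *The series.* Put $r=\lceil2c\rceil$, $m=\lfloor k/(2r)\rfloor$, $R=5\varepsilon$ and $d=\max\{0,\log^*(n/k)-5\}$. Then $m\ge k/(12c)$. An induction gives $2(j+10)n_j\le tow(j+4)$, and so $n_d+1\le\max(3,n/k)\le\lfloor n/m\rfloor$.

Cut $[n]$ into $m$ blocks, each of length at least $n_d+1$. Take independent keys $z^1,\dots,z^m$ from Lemma 5. For $\theta\in[0,1]^m$, define a series whose $i$th block lists $R\,\mu^{z^i,\theta_i}([t])$ for $t=0,\dots,n_d$ and is padded with the value $R$. For fixed keys, the series for $\theta$ and $\theta'$ are within distance $R2^{-d}\|\theta-\theta'\|$.

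Every block is nondecreasing with values in $[0,R]$. Rounding to $r$ levels gives at most $rm$ constant runs, hence at most $2rm\le k$ segments, with error at most $R/(2r)$. So with probability at least $0.9$, the error of $M$ is at most $R/4+\varepsilon<R/2$.

*Decoding.* In block $i$, take the first $t\in[n_d]$ at which the output exceeds $R/2$, or $t=n_d$ if there is none. Put $x_i=X_{z^i}(t)$. If the error is below $R/2$, the series is positive at $t$ and below $R$ at $t-1$, so $t$ lies in the hull. Let $p_\theta$ be the distribution of $x\in\{0,1\}^m$, over the keys and the randomness of $M$.

It suffices to find $\theta,\theta'$ with

$$\|\theta-\theta'\|\le80/\sqrt m\qquad\text{and}\qquad TV(p_\theta,p_{\theta'})>1/2.$$

Indeed, by convexity and (H1), some fixed keys then give the required pair of series. If $m<768$, the all-zero and all-one vectors will do, by Lemma 5(b) for the first block. So assume that $s=\lfloor m/768\rfloor\ge1$.

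Say that $x$ *fits* $\theta$ if $\theta_i=1-x_i$ for at most $m/32$ indices $i$. By Lemma 5(b) and Markov's inequality, a sample from $p_\theta$ fails to fit $\theta$ with probability at most $0.1+1/16$.

*A random pair.* Let $V$ be a uniform $m\times s$ matrix of signs, with row sums $\sigma_i$. Let $\theta_i(V)$ be $\frac12+\sigma_i/\sqrt s$ clipped to $[0,1]$. Obtain $V'$ by resampling one uniformly chosen entry in each row. Then always $\|\theta(V)-\theta(V')\|\le2/\sqrt s\le80/\sqrt m$.

The Paley–Zygmund inequality gives $\Pr(\sigma_i^2\ge s/4)\ge3/16$. So $\theta_i(V)$ takes each of the values $0$ and $1$ with probability at least $3/32$. By Hoeffding's inequality, a fixed $x$ fits $\theta(V)$ with probability at most $e^{-m/128}$.

Let $f_x(V)=\sqrt{p_{\theta(V)}(x)}$ if $x$ fits $\theta(V)$, and $f_x(V)=0$ otherwise. Put $\tau=e^{-1/s}$. For a set $T$ of entries, let $T_i$ be its part in row $i$. Since $\prod_i(1-|T_i|/s)\le\tau^{|T|}$, hypercontractivity and then Hölder's inequality give

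$$\mathbb E f_x(V)f_x(V')=\sum_T\hat f_x(T)^2\prod_i\Big(1-\frac{|T_i|}s\Big)\le\|f_x\|_{1+\tau}^2\le\|f_x\|_2^2\,\exp\Big(-\frac m{128}\cdot\frac{1-\tau}{1+\tau}\Big).$$

Here $\frac{1-\tau}{1+\tau}=\tanh\frac1{2s}\ge\frac1{3s}$, so the last factor is at most $e^{-2}$. Also $\sum_x\|f_x\|_2^2\le1$. Therefore

$$\mathbb E\sum_x\min\{p_{\theta(V)}(x),p_{\theta(V')}(x)\}\le2\Big(0.1+\frac1{16}\Big)+e^{-2}<\frac12 .$$

The sum equals $1-TV(p_{\theta(V)},p_{\theta(V')})$, so some pair $V,V'$ is as required. □

Taking $c=1$ and comparing with Theorem 1, *the least sensitivity of a $(k,\varepsilon)$-simplifier is $\Theta(\sqrt k\,2^{\log^*(n/k)}/\varepsilon)$ for all $4\le k\le n$.*

### 5.2. Deterministic methods

Total variation is too strict for a deterministic method. We now ask only that nearby inputs give nearby outputs. Call a series *rising* if it is nondecreasing with $y_1=0$ and $y_n=1$. The constant $1/2$ approximates every rising series with error $1/2$, and is perfectly stable.

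We use the Erdős–Rado bound [25]. For $u\ge2$ and any $h$ there is a constant $C_{u,h}$ with the following property. If $\log^{(u-1)}N\ge C_{u,h}\,\chi\log\chi$, then every colouring of the $u$-subsets of $[N]$ with $\chi\ge2$ colours is constant on the $u$-subsets of some set of size $h$.

**Theorem 3.** *Let $K\ge1$ and $0<\kappa<1/2$, and let $n$ be sufficiently large in terms of $K$. Suppose a deterministic map $S$ assigns to every rising series of length $n$ a $K$-simplification with error at most $1/2-\kappa$. Then there are rising series $y,y'$ with*

$$\|y-y'\|\le\frac2{\log^{(4K+4)}n}\qquad\text{and}\qquad\|S(y)-S(y')\|>\frac\kappa{16K}.$$

**Proof.** *Labels.* Let $N=\lfloor\log n\rfloor$ and $m=4K+1$. A probability vector $\mu$ on $[N]$ defines the rising series $y_t=\sum_{j:2^j\le t}\mu(j)$. Let $g$ be $S(y)$ clipped to $[\frac12-\kappa,\frac12+\kappa]$. Let $v_j=g(2^j)-g(2^{j-1})$ be its increment over *bin* $j$, the range from $2^{j-1}$ to $2^j$.

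The error bound gives $\sum_jv_j=2\kappa$, and $v_j=0$ outside the hull of $\mu$. Let $v^*=\max_j|v_j|$. The *label* of $\mu$ is the first $j$ with $|v_j|=v^*$. It lies in the hull of $\mu$.

The function $g$ has at most $K$ nonconstant segments. At most $2K$ bins contain an endpoint of one of them in their interior. Every other bin with $v_j\ne0$ lies inside one such segment, and along a segment $|v_j|$ doubles from each bin to the next. It follows that $2\kappa\le4Kv^*$, and that at most $4K$ bins have $|v_j|\ge v^*/2$.

Suppose $m$ inputs had distinct labels, and their outputs were all within $\Delta=\kappa/(16K)$ of the first output. Their increments would then be within $2\Delta$ of those of the first. So the first output would have $|v_j|\ge v^*-4\Delta\ge v^*/2$ at all $m$ labels, which is impossible. It remains to find $m$ nearby inputs with distinct labels.

*A homogeneous set.* Put $Q=\lfloor\log^{(m+3)}n\rfloor$. Let $\Lambda$ be the set of probability vectors on $[m]$ whose entries are multiples of $1/Q$. For an $m$-set $A\subseteq[N]$ and $\lambda\in\Lambda$, let $lab(A,\lambda)$ be the label of the vector with mass $\lambda_i$ at the $i$th smallest element of $A$.

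For an $(m+1)$-set $B$, let $B_i$ be $B$ without its $i$th smallest element. Colour $B$ by the pattern of equalities among the labels $lab(B_i,\lambda)$, over all $i\in[m+1]$ and $\lambda\in\Lambda$. For fixed $K$, the logarithm of the number of colours is at most polynomial in $Q$, while $\log^{(m)}N\ge2^{2^Q}$. So for large $n$ there is a set $Z$ of size $2m+1$ whose $(m+1)$-subsets all have the same colour.

Consequently the set

$$P_\lambda=\{i\in[m]:lab(B_i,\lambda)\ne lab(B_{i+1},\lambda)\}$$

is the same for all $(m+1)$-sets $B\subseteq Z$. It has three properties.

- If $i\in P_\lambda$, then $\lambda_i>0$. This holds because $B_i$ and $B_{i+1}$ differ only in their $i$th element.
- $P_\lambda$ is nonempty. Otherwise we could move from the first $m$ elements of $Z$ to the last $m$, one element at a time and largest first, without changing the label. But the two hulls are disjoint.
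- Let $A$ consist of the elements of $Z$ in even positions. If $lab(A,\lambda)=lab(A,\lambda')$, then $P_\lambda=P_{\lambda'}$. Indeed, for every $i\in[m+1]$ we have $A=B_i$ for some $B\subseteq Z$. By homogeneity, $lab(B_i,\lambda)=lab(B_i,\lambda')$ then holds for all $i$ and all $B\subseteq Z$.

*Sperner's lemma.* The set $\Lambda$ is the vertex set of the standard Freudenthal triangulation of the simplex. Within a cell, corresponding partial sums of the vertices differ by at most $1/Q$. By the first two properties, $\lambda\mapsto\min P_\lambda$ is a Sperner labelling, so some cell has $m$ vertices with distinct sets $P_\lambda$. By the third property, their labels at $A$ are distinct. The corresponding series are within $1/Q\le2/\log^{(4K+4)}n$ of each other. □

For fixed $K$ and $\varepsilon$, the algorithm of Theorem 1 with $k=K$ has total variation tending to zero on these pairs as $n$ grows. In continuous time the obstruction becomes absolute.

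**Corollary 1.** *Let $c\ge1$ and $k>2c$, and let $K$ be arbitrary. There is no uniformly continuous map from $C[0,1]$ to broken lines with at most $K$ segments whose error, in the uniform norm, is always at most $c$ times the best error with $k$ segments.*

**Proof.** A continuous function rising from $0$ to $1$ is within $1/k$ of a broken line with $k$ segments, obtained by interpolating at the levels $i/k$. On such functions the map would have error at most $c/k<1/2$. Apply Theorem 3 to the linear interpolants of rising series, rescaled to $[0,1]$, and let $n$ tend to infinity. □

## 6. Usefulness of the stable simplifications

### 6.1. Certifying a classification

Let $h$ be any binary Time Series Classifier, and let $M$ be a randomized map on series. The *vote* for a class at $y$ is the probability that $h(M(y))$ is that class. It can be estimated by sampling, with black-box access to $h$.

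**Corollary 2.** *Let $4\le k\le n$.*

*(a) Use the simplifier of Theorem 1. For every $h$, a class with vote at least $3/4$ at $y$ keeps the majority at every $y'$ with $\|y-y'\|<\varrho/8000$.*

*(b) For every map $M$ as in Theorem 2 with $c=1$, there are $h$, $y$ and $y'$ with $\|y-y'\|\le C\varrho$ such that a class with vote above $3/4$ at $y$ loses the majority at $y'$.*

**Proof.** Votes change by at most the total variation, which gives (a). For (b), let $h$ be the indicator of a set whose probabilities under the two outputs in Theorem 2 differ by more than $1/2$. The two majorities are then opposite, and at least one of them exceeds $3/4$. □

In (a), every input shown to $h$ has at most $k$ segments and nearly optimal error. The evidence behind the certificate can therefore be shown to the user. By (H1), any explanation method applied to $S(y)$, including that of [1], also inherits the bound of Theorem 1.

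### 6.2. Pivots chosen among the points of the series

In [1] the segments pass through points of the series. To obtain this form, let $T$ contain $1$, $n$, and the floor and ceiling of the time of each pivot of $S(y)$. Interpolating $y$ at $T$ gives at most $2k-1$ segments. Interpolation at $T$ reproduces $S(y)$ at all integer times and does not increase the maximum norm. So the error is at most $2(err_k(y)+\varepsilon)$.

Now perturb these pivots as in [1], but draw each shift $x$ with amplitude $\varepsilon-|x|$ in place of a uniform shift. By Lemma 3 and (H2), this adds at most $48k\|y-y'\|^2/\varepsilon^2$ to $H^2$. Hence the fraction of perturbations assigned to a given class, averaged over $T$, changes by $O(\|y-y'\|/\varrho)$. With these two changes, a robustness score that moves only the pivots controls perturbations of all $n$ observations.

## 7. Conclusions and Future Work

We have determined the price of making an almost optimal simplification robust against every perturbation in a band. For maximum error and $4\le k\le n$, the least sensitivity is of order $\sqrt k\,2^{\log^*(n/k)}/\varepsilon$, and it is attained without extra segments. For a fixed number of segments, deterministic methods are asymptotically less robust.

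The constants are not optimized. As stated they are too large to improve on additive noise for short series, and we report no experiments. Other questions remain as well. We do not know whether the same sensitivity is possible with at most $k$ pivot-connected segments whose pivots must lie at sample times, or whether the number of logarithms in Theorem 3 is best possible. It would also be useful to find the corresponding law for squared error and for multivariate series.
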